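# The Effective Dimension of Offline Reinforcement Learning without Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep offline reinforcement learning (RL) is expected to avoid the curse of dimensionality when the value function is built from functions of few variables. Guarantees of this kind usually assume Bellman completeness, which imposes the structure on every Bellman backup. We determine the minimax regret when only the optimal value function $Q^*$ has the structure.

Let $Q^*$ be a sum of $\zeta$-Hölder functions of prescribed groups of coordinates, and let the data have a density bounded above and below on $[0,1]^d$. The minimax regret is then $n^{-\zeta/(2\zeta+D)}$ up to a logarithm. Here $D$ is the least $k$ with $\gamma\Lambda_k<1$, where $\gamma$ is the discount factor and $\Lambda_k$ is an extrapolation constant for polynomials on the Boolean cube. Additive models, which have dimension one in regression, have $D=\lfloor 2\gamma d/(1+\gamma)\rfloor+1$. Interactions of order $t$ have $D=d$ exactly when $t$ reaches the approximate degree of AND. Compositional classes of moderate width suffer the full curse at every discount. Except possibly at finitely many discounts, bounded concentrability of all policies does not improve these rates. An algorithm running in nearly linear time attains them.

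We also show that a stationary behavior trajectory lifts the curse without completeness or concentrability. For sums of low-dimensional functions it restores the regression rate.

## 1 Introduction

Offline RL learns a policy from a fixed set of transitions. When states are high dimensional, this is feasible only if the problem has structure. In regression the benefit of structure is well understood. A sum of $\zeta$-smooth functions of $t$ variables can be estimated at the rate $n^{-\zeta/(2\zeta+t)}$ in any ambient dimension $d$ (Stone 1985, 1994). Deep networks extend this to compositions (Schmidt-Hieber 2020).

The theory of deep RL has sought the same conclusion. Fan et al. (2020) prove such rates for fitted Q-iteration. Wu et al. (2024) bound the excess risk of pessimistic offline RL with mixing data, with an exponent that depends on the dimension of the components and not on $d$. Both works assume Bellman completeness: the backup of every network must again be a structured function. Since a backup averages over an arbitrary transition kernel, this is a strong condition on the dynamics.

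Some such condition is needed for worst-case function classes (Foster et al. 2022). That result leaves open what happens for the classes used to overcome dimension. We ask how much the structure of $Q^*$ is worth by itself, and answer with exact exponents.

| Structure of $Q^*$ | Regression | Offline RL | Offline RL, stationary data |
|---|---|---|---|
| Additive | $1$ | $\lfloor 2\gamma d/(1+\gamma)\rfloor+1$ | $1$ |
| All interactions of order $t$ | $t$ | $\sim d/\cosh^2\!\big(\tfrac{1}{2t}\operatorname{arccosh}\tfrac1\gamma\big)$ | $t$ |
| Any groups, the largest of size $t$ | $t$ | $\min\{k:\gamma\Lambda_k<1\}$ | $t$ |
| Compositions of $d_*$-variate functions, width above $\lceil d/\gamma\rceil$, $\zeta\ge1$ | $d_*$ | $d$ | $\le\max\{d_*,\zeta(p_0-2)\}$ |

*Table 1: The dimension that appears in the rate. The last two columns are proved here and assume no completeness. The number $p_0$ does not depend on $d$.*

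Our contributions are the following.

- We find the minimax exponent for every grouping of the coordinates, every smoothness and every discount, and give an efficient algorithm that attains it.
- We show that compositional structure gives no improvement over plain smoothness, even when every policy has bounded concentrability.
- We show that the curse disappears when the successor states in the data also have a bounded density, as they do along a stationary trajectory.

**Technical Contribution.** (1) We turn an optimal dual solution of a polynomial extrapolation problem into a signed combination of $D$-dimensional histograms. It reproduces structured functions and keeps value iteration contractive. (2) We turn an optimal primal solution into two MDPs whose values differ on a large set, although the data distinguish them only on a set of codimension $D$. The bounds match because they come from the same linear program. (3) For stationary data we test Bellman residuals on sparsely coded level sets and solve a recursion for the tails of the error.

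## 2 Related Works

**Offline RL.** Standard analyses combine completeness with concentrability (Munos and Szepesvári 2008; Chen and Jiang 2019). Xie and Jiang (2021) remove completeness by testing Bellman residuals on partitions, under a pointwise bound on the transition density. With a similar bound, Chen and Qi (2022) obtain the ambient Hölder rate for policy evaluation. Our Theorem 4.1 does not restrict the transition density, and Theorem 4.3 restricts only its average.

Foster et al. (2022) prove that realizability and concentrability are insufficient for a specially built class of two functions. Jia et al. (2024) and Liu, Snyder, and Wei (2026) give further lower bounds for trajectory data and partial coverage. We borrow from Foster et al. the idea of hiding the reachable states in a random subset of the data's support. Error amplification for linear features is studied by Wang, Foster, and Kakade (2021) and by Chen, Scherrer, and Bartlett (2021), who identify a hard regime depending on the discount. These works choose the function class adversarially. Here the class is given, and we determine its rate.

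**Approximation and Generalization in Deep Learning.** The rates for additive, interaction and compositional regression cited above are our benchmarks. Long and Han (2022) exhibit a curse of dimensionality for kernel RL caused by distribution mismatch. Our lower bounds persist when all occupancy ratios are bounded.

**Additional Related Works.** Sums of low-dimensional functions are called factored value functions in approximate dynamic programming (Guestrin et al. 2003). The principle that value iteration is stable when its smoother expands the uniform norm by less than $1/\gamma$ goes back to Gordon (1995) and Tsitsiklis and Van Roy (1996). Our smoother generalizes marginal integration (Linton and Nielsen 1995). We compute $D$ with classical tools for approximate degree (Minsky and Papert 1969; Nisan and Szegedy 1994).

## 3 Preliminaries

### 3.1 Reinforcement Learning

**Markov Decision Processes (MDPs).** The state space is $\mathcal S=[0,1]^d\cup\{s_0\}$, where $s_0$ is the initial state. The actions are $\mathcal A=\{1,\dots,A\}$ with $A\ge2$, and $\gamma\in(0,1)$. A kernel $P(\cdot\mid s,a)$ gives the joint law of a reward $r\in[-1,1]$ and a next state $s'$.

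For $f:\mathcal S\times\mathcal A\to\mathbb R$, put $V_f(s)=\max_af(s,a)$. Then $Q^*$ is the unique bounded solution of
$$Q^*(s,a)=\mathbb E[r+\gamma V_{Q^*}(s')\mid s,a],$$
and $V^*=V_{Q^*}$. By the performance difference identity (Kakade and Langford 2002), the regret of a policy is
$$\operatorname{Reg}(\pi):=V^*(s_0)-V^\pi(s_0)=\sum_{j\ge0}\gamma^j\,\mathbb E^\pi\big[V^*(s_j)-Q^*(s_j,a_j)\big].\tag{1}$$
Each bracket is nonnegative. If $\pi$ is greedy for $f$, the bracket is at most $2\max_a|f-Q^*|(s_j,a)$.

**Offline RL.** The data are $n$ independent tuples $(s_i,a_i,r_i,s_i')$, with $(s_i,a_i)\sim\mu$ and $(r_i,s_i')\sim P(\cdot\mid s_i,a_i)$. Dependent tuples are treated in Section 4.4.

**Definition 3.1 (Concentrability).** Let $\rho^\pi$ be the normalized discounted state-action occupancy measure of $\pi$, and let $\Pi$ be the set of all policies. Put $\mathcal C(\Pi;\mu)=\sup_{\pi\in\Pi}\|d\rho^\pi/d\mu\|_\infty$.

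### 3.2 Function Classes

Let $\zeta>0$, and let $\underline\zeta$ be the largest integer strictly below $\zeta$. The Hölder ball $\mathcal H^\zeta(B)$ consists of functions whose derivatives up to order $\underline\zeta$ are bounded by $B$ and whose derivatives of order $\underline\zeta$ are $(\zeta-\underline\zeta)$-Hölder with constant $B$.

Let $\mathfrak S$ be a nonempty family of nonempty subsets of $[d]$, called scopes, and let $t$ be the size of the largest. The factored class and the ridge class of width $W$ are
$$\mathcal G_{\mathfrak S}=\Big\{\sum_{S\in\mathfrak S}g_S(x_S):g_S\in\mathcal H^\zeta(B)\Big\},$$
$$\mathcal G^{\rm ridge}_W=\Big\{\sum_{j=1}^Wg_j(v_j^\top x):\|v_j\|_1\le1,\ g_j\in\mathcal H^\zeta(B)\Big\}.$$

The notation $\lesssim$ and $O(\cdot)$ hides constants independent of $n$. They may depend on $d,\gamma,A$, the class, and the constant $\kappa$ below. All rates are asserted for sufficiently large $n$. Appendix A lists the main symbols.

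## 4 Main Results

### 4.1 Effective Dimension

Let $\mathcal P_{\mathfrak S}$ be the space of functions $q(z)=\sum_{S\in\mathfrak S}q_S(z_S)$ on $\{0,1\}^d$. Write $|z|$ for the number of ones in $z$, and $\mathbf 1$ for the all-ones vector.

**Definition 4.1 (Effective Dimension).** For $0\le k\le d$, let
$$\Lambda_k=\sup\big\{q(\mathbf 1):q\in\mathcal P_{\mathfrak S},\ |q(z)|\le1\text{ whenever }|z|\le k\big\}.$$
The effective dimension is
$$D=\min\{k:\gamma\Lambda_k<1\}.$$

If $k<t$, a monomial on a largest scope shows that $\Lambda_k=\infty$. If $k\ge t$, the supremum is finite and attained, because a polynomial of degree $t$ is determined by its values on $|z|\le t$. Since $\Lambda_d=1$, we have $t\le D\le d$.

### 4.2 Technical Assumptions

Given a class $\mathcal G$ on $[0,1]^d$, let $\mathcal F$ consist of all $f:\mathcal S\times\mathcal A\to[-1,1]$ such that each $f(\cdot,a)$, restricted to the cube, lies in $\mathcal G$. The range $[-1,1]$ is a normalization of the rewards.

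**Assumption 4.1 (Realizability).** $Q^*\in\mathcal F$.

**Assumption 4.2 (Design).** Let $\lambda=\frac12(\mathrm{Leb}+\delta_{s_0})$. The density of $\mu$ with respect to $\lambda\otimes\mathrm{Unif}(\mathcal A)$, written $\mu(s,a)$, lies in $[1/\kappa,\kappa]$.

For a design satisfying Assumption 4.2, define the minimax regret
$$\mathfrak R_n(\mathcal G,C)=\inf_{\widehat\pi}\ \sup\big\{\mathbb E\operatorname{Reg}(\widehat\pi):Q^*\in\mathcal F,\ \mathcal C(\Pi;\mu)\le C\big\}.$$
The supremum is over MDPs, and the learner knows $\mathcal G$ and $\mu$. The value $C=\infty$ means that no concentrability is assumed.

### 4.3 Minimax Regret

**Theorem 4.1.** *For every $\mathfrak S$, $\zeta$ and $\gamma$, and every design satisfying Assumption 4.2,*
$$n^{-\frac{\zeta}{2\zeta+D}}\ \lesssim\ \mathfrak R_n(\mathcal G_{\mathfrak S},\infty)\ \lesssim\ \Big(\frac{\log n}{n}\Big)^{\frac{\zeta}{2\zeta+D}}.$$
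*Moreover:*

1. *If $\gamma\Lambda_{D-1}\ne1$, both bounds hold for $\mathfrak R_n(\mathcal G_{\mathfrak S},C)$ whenever $C\ge2A\kappa\lceil8/(\gamma-1/\Lambda_{D-1})\rceil$.*
2. *The upper bound is attained with $O(n\log n)$ arithmetic operations.*
3. *If $\zeta>t/2$, the upper bound is also attained by an estimator that does not know $\mu$.*

The condition in part 1 excludes at most $d$ values of $\gamma$. The next result evaluates $D$ for the standard structures.

**Proposition 4.1.**

*(a) If $\mathfrak S$ partitions $[d]$ into $b$ blocks of size $t$, then*
$$D=t\Big(\Big\lfloor\frac{2\gamma b}{1+\gamma}\Big\rfloor+1\Big).$$

*(b) If $\mathfrak S$ consists of all sets of size $t$, then*
$$\frac Dd>\cosh^{-2}\Big(\frac{\operatorname{arccosh}(1/\gamma)}{2t}\Big),$$
*and $D/d$ converges to the right side as $d\to\infty$. Furthermore, $D=d$ if and only if a polynomial of degree at most $t$ approximates the AND of $d$ bits with uniform error at most $\gamma/(1+\gamma)$.*

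For example, take $\gamma=0.99$. An additive $Q^*$ has the same rate as an unstructured one in every dimension up to $199$. The same is true of pairwise interactions in every dimension up to $790$. For the sum over disjoint pairs given as an example by Wu et al. (2024), we get $D=2\lfloor\gamma d/(1+\gamma)\rfloor+2$. At any fixed discount, the curse is complete once $t$ is of order $\sqrt d$ (Nisan and Szegedy 1994).

**The algorithm.** Divide $[0,1]$ into equal intervals of length $h\asymp(\log n/n)^{1/(2\zeta+D)}$. A *box* is either $\{s_0\}$ or a subset of the cube obtained by confining at most $D$ coordinates to grid intervals. Write $\operatorname{avg}_Z$ for the uniform average over a box $Z$.

On the tuples with $s_i\in Z$ and $a_i=a$, take weights $w_i^{Z,a}\propto1/\mu(s_i,a_i)$ that sum to one. Starting from $f_0=0$, iterate
$$f_{j+1}(s,a)=\sum_Zb_Z(s)\sum_iw_i^{Z,a}\big(r_i+\gamma V_{f_j}(s_i')\big),\tag{2}$$
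with the signed coefficients $b_Z$ of Lemma 5.1. After $O(\log n)$ steps, return the greedy policy.

A ReLU network with $O(\varepsilon^{-t/\zeta}\log(1/\varepsilon))$ nonzero weights approximates any member of $\mathcal G_{\mathfrak S}$ uniformly within $\varepsilon$ (Schmidt-Hieber 2020, Theorem 5). Our proof controls the uniform error, so projecting the output of (2) onto such networks preserves the rate. The lower bounds apply to every network architecture and training method.

**Theorem 4.2.** *Let $\gamma\in(0,1)$ and $W=\lceil d/\gamma\rceil+1$. Suppose that $\mathcal G^{\rm ridge}_W\subseteq\mathcal G\subseteq\mathcal H^\zeta(B')$ for some $B'$, and that Assumption 4.2 holds. There is a finite $C_0=C_0(d,\gamma,A,\kappa)$ such that, for all $C\in[C_0,\infty]$,*
$$n^{-\frac{\zeta}{2\zeta+d}}\ \lesssim\ \mathfrak R_n(\mathcal G,C)\ \lesssim\ \Big(\frac{\log n}{n}\Big)^{\frac{\zeta}{2\zeta+d}}.$$

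The low-complexity class of Wu et al. (2024) consists of compositions whose components are smooth functions of at most $d_*$ linear forms. With $\zeta\ge1$ and a fixed architecture with bounded weights, it lies in a Hölder ball. With two layers and width $W$, it contains a ridge class, even for $d_*=1$. Under Assumptions 4.1 and 4.2 alone, its minimax exponent is therefore the ambient one.

### 4.4 Stationary Data Lift the Curse of Dimensionality

Concentrability constrains the states reachable from $s_0$. The following condition instead constrains the successor states in the data.

**Assumption 4.3 (Covered Successors).** The marginal law of $s_i'$ has density at most $\kappa$ with respect to $\lambda$.

Along a stationary trajectory, $s_i'$ and $s_i$ have the same law, so Assumption 4.3 follows from Assumption 4.2.

**Theorem 4.3.** *Under Assumptions 4.1–4.3, the following bounds are attained without knowledge of $\mu$.*

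*(a) If $\mathcal G=\mathcal G_{\mathfrak S}$, then for every $\gamma$,*
$$\mathbb E\operatorname{Reg}(\widehat\pi)\lesssim(\log n/n)^{\zeta/(2\zeta+t)}.$$
*This rate is minimax optimal up to the logarithm.*

*(b) If $\mathcal G$ is compact with uniform-norm metric entropy $O(\delta^{-\alpha})$ at scale $\delta$, where $\alpha>0$, then*
$$\mathbb E\operatorname{Reg}(\widehat\pi)\lesssim(\log n/n)^{1/\max\{2+\alpha,\,p_0\}}.$$
*Here $p_0=\frac{c}{1-\gamma}\log\frac{2A\kappa}{1-\gamma}$ for an absolute constant $c$.*

For the compositional classes above, $\alpha=d_*/\zeta$, so the exponent in (b) does not depend on $d$.

**Remark 4.1 (One trajectory).** Suppose the tuples come from one stationary, geometrically $\beta$-mixing trajectory. Keep one tuple out of every $\lceil c'\log n\rceil$, with $c'$ large. The retained tuples are within total variation $O(1/n)$ of an independent sample (Yu 1994). Theorem 4.3 therefore holds with $n/\log n$ in place of $n$.

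## 5 Proof Sketch

We state four lemmas and deduce Theorems 4.1 and 4.2. Appendix B proves the first three lemmas and Proposition 4.1. Appendix C proves the fourth lemma and Theorem 4.3.

### 5.1 Useful Lemmas

In the first two lemmas, $\mathcal G=\mathcal G_{\mathfrak S}$.

**Lemma 5.1 (A stable smoother).** *There are a constant $\Lambda'<1/\gamma$ and coefficients $b_Z(s)$ such that, for all $s$, $a$ and $f\in\mathcal F$,*
$$\sum_Z|b_Z(s)|\le\Lambda',\qquad\Big|\sum_Zb_Z(s)\operatorname{avg}_Zf(\cdot,a)-f(s,a)\Big|\lesssim h^\zeta.$$
*For each $s$, only $O(1)$ coefficients are nonzero, and they can be computed in $O(1)$ operations.*

**Lemma 5.2 (Box estimates).** *With probability $1-O(1/n)$, every pair $(Z,a)$ contains a data point and*
$$\Big|\sum_iw_i^{Z,a}\big(r_i+\gamma V^*(s_i')\big)-\operatorname{avg}_ZQ^*(\cdot,a)\Big|\lesssim\sqrt{\frac{\log n}{nh^D}}.$$
*If $\zeta>t/2$, the same holds for probability weights computed without knowing $\mu$.*

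**Lemma 5.3 (Thin peaks).** *Let $0\le\theta\le\gamma$, $0<\beta\le1/8$ and $0<\varepsilon\le\beta/16$. Put $\psi(x)=\beta(x_1-\frac12)$. Let $x^{(1)},x^{(2)}$ be points of the cube with first coordinates $3/4$ and $1/4$. Suppose that $g_1,g_2:[0,1]^d\to[-\varepsilon,\varepsilon]$ satisfy*
$$g_1(x^{(1)})=\varepsilon,\qquad g_2(x^{(2)})=-\varepsilon,\qquad\operatorname{vol}\{|g_j|>\theta\varepsilon\}\le\frac1{6\kappa n\varepsilon^2}.$$
*Suppose also that $\mathcal G$ contains $\psi\pm(g_1+\sigma)/2$ and $\pm(g_2+\sigma)/2$ for all constants $|\sigma|\le\varepsilon$. Then*
$$\mathfrak R_n(\mathcal G,\infty)\ge\gamma(1-\gamma)\varepsilon/8.$$
*If $\theta<\gamma$ and $m=\lceil8/(\gamma-\theta)\rceil$, then also*
$$\mathfrak R_n(\mathcal G,2A\kappa m)\ge\gamma(1-\gamma)\varepsilon/(8m).$$

For Theorem 4.3 we use a *coded family*. This is a finite collection $\mathcal E$ of subsets of $\mathcal S$, containing $\emptyset$, with lengths $K(E)\ge0$ such that
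$$K(\emptyset)=0,\qquad\sum_{E\ne\emptyset}e^{-K(E)}\le1/n.$$
Let $N(E,a)$ count the tuples with $s_i\in E$ and $a_i=a$. Let $\widehat f$ be any $f\in\mathcal F$ satisfying
$$\Big|\sum_{i:\,s_i\in E,\ a_i=a}\big(f(s_i,a)-r_i-\gamma V_f(s_i')\big)\Big|\le3\sqrt{N(E,a)K(E)}\quad\text{for all }E,a.\tag{3}$$
If there is none, take $\widehat f=0$. Let $\widehat\pi$ be greedy for $\widehat f$. Put
$$\Delta=\widehat f-Q^*,\qquad M(s)=\max_a|\Delta(s,a)|,\qquad\xi=(1-\gamma)/8.$$

**Lemma 5.4 (Tail recursion).** *Under Assumptions 4.1–4.3, the following holds on an event of probability at least $1-4A/n$. Suppose that for every $\ell\in[\ell_0,2]$, every action $a$ and each sign, some $E\in\mathcal E$ satisfies*
$$\{\pm\Delta(\cdot,a)>\ell\}\subseteq E\subseteq\{\pm\Delta(\cdot,a)>(1-\xi)\ell\},\qquad K(E)\le k(\ell).\tag{4}$$
*Then, for each fixed $p\ge p_0$, with norms taken in $L^p(\lambda)$,*
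$$\|M\|_p^p\lesssim\ell_0^p+\frac1n\int_{\ell_0}^2\ell^{p-3}k(\ell)\,d\ell,\qquad\operatorname{Reg}(\widehat\pi)\lesssim\|M\|_p.$$
*The hidden constants depend only on $p,\gamma,A,\kappa$.*

### 5.2 Main Proof

*Proof of Theorem 4.1.*

**Upper bound.** The weights are probability vectors, and $\|V_f-V^*\|_\infty\le\|f-Q^*\|_\infty$. On the event of Lemma 5.2, Lemma 5.1 therefore gives
$$\|f_{j+1}-Q^*\|_\infty\le\gamma\Lambda'\|f_j-Q^*\|_\infty+O\Big(h^\zeta+\sqrt{\log n/(nh^D)}\Big).$$
Since $\gamma\Lambda'<1$, the error is $O(h^\zeta)$ after $O(\log n)$ steps. Equation (1) turns this into the regret bound, and the failure event contributes $O(1/n)$.

There are $O(n)$ boxes, and each tuple lies in $O(1)$ of them. Hence one step costs $O(n)$, which proves part 2. Part 3 follows by using the second set of weights in Lemma 5.2.

**Lower bound.** Put $\theta=1/\Lambda_{D-1}$. By the definition of $D$, we have $\theta\le\gamma$. We claim that some $q\in\mathcal P_{\mathfrak S}$ satisfies
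$$q(\mathbf 1)=1,\qquad|q|\le1\text{ on }\{0,1\}^d,\qquad|q(z)|\le\theta\text{ for }|z|\le D-1.\tag{5}$$

If $D=t$, take the monomial on a largest scope. Otherwise let $q^\circ$ attain $\Lambda_{D-1}$. For each fixed $y\in\{0,1\}^d$, the functions $z\mapsto\pm q^\circ(z\wedge y)$ are also feasible in the definition of $\Lambda_{D-1}$. Thus $|q^\circ(y)|\le\Lambda_{D-1}$, and $q=\theta q^\circ$ satisfies (5).

Extend $q$ multilinearly to $[0,1]^d$. Its value at $y$ is the mean of $q$ on independent Bernoulli$(y_i)$ bits, and it remains a sum over the scopes. Fix a smooth $\varphi:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\varphi(0)=1$. Set $h=n^{-1/(2\zeta+D)}$ and $\varepsilon=ch^\zeta$. For $j=1,2$, define
$$g_j(x)=(-1)^{j+1}\varepsilon\,q\Big(\varphi\big(\tfrac{x_1-x_1^{(j)}}h\big),\dots,\varphi\big(\tfrac{x_d-x_d^{(j)}}h\big)\Big).$$

By (5), $|g_j|\le\varepsilon$. Also $|g_j(x)|\le\theta\varepsilon$ unless at least $D$ coordinates of $x$ are within $h$ of those of $x^{(j)}$. This exceptional set has volume at most $\binom dD(2h)^D$. Each component of $g_j$ has Hölder norm $O(c)$.

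Relabel the coordinates so that the first lies in a scope, and take $\beta=\min\{B,1\}/8$. For a small constant $c$, all hypotheses of Lemma 5.3 hold. This proves the lower bound. If $\gamma\Lambda_{D-1}\ne1$, then $\theta<\gamma$, and the second conclusion of that lemma gives part 1. ∎

*Proof of Theorem 4.2.* The upper bound is Theorem 4.1 with the single scope $[d]$.

For the lower bound, put $J=W-1$. Choose vectors $v_1,\dots,v_J$ of unit $\ell_1$ norm, any $d$ of which are linearly independent. With $h=n^{-1/(2\zeta+d)}$ and $\varepsilon=ch^\zeta$, let
$$g_j(x)=(-1)^{j+1}\frac\varepsilon J\sum_{l=1}^J\varphi\big(v_l^\top(x-x^{(j)})/h\big).$$
Put $\theta=(d-1)/J<\gamma$. If $|g_j(x)|>\theta\varepsilon$, at least $d$ summands are nonzero, which forces $\|x-x^{(j)}\|\lesssim h$. The exceptional volume is thus $O(h^d)$. The remaining ridge term represents $\psi$ and the constant shift. Lemma 5.3 applies with $\beta=\min\{B,1\}/8$ and small $c$. ∎

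## 6 Conclusion

Without Bellman completeness, the dimension that governs offline RL depends on the discount as well as on the structure of $Q^*$. For factored functions it is $\min\{k:\gamma\Lambda_k<1\}$, and for moderately wide compositions it is $d$. Apart from finitely many discounts, concentrability does not lower it. Coverage of the successor states does.

Several questions remain open. We have not determined the effect of concentrability when $\gamma\Lambda_{D-1}=1$, or the cost of an unknown design in Theorem 4.1 when $\zeta\le t/2$. We do not claim that $p_0$ is sharp. Our constants may be exponential in $d$, and those in Theorem 4.3 may also be exponential in the horizon. All our upper bounds require a design density bounded below.

# Appendix

## A Table of Notation

| Symbol | Meaning |
|---|---|
| $\mathfrak S$, $t$ | Family of scopes and the largest scope size |
| $\Lambda_k$, $D$ | Extrapolation constant and effective dimension |
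| $\lambda$, $\kappa$ | Reference measure on states and density bound |
| $Z$, $\operatorname{avg}_Z$ | A box or cell and the uniform average over it |
| $\mathbf 1_I$ | Indicator vector of $I\subseteq[d]$ |
| $z\wedge y$ | Coordinatewise minimum |
| $(x)_+$ | $\max\{x,0\}$ |

## B Proofs for Section 4.3

### B.1 Proof of Lemma 5.1

Choose $\eta>0$ so that $\Lambda'=(1+\eta)^D\Lambda_D<1/\gamma$.

**One coordinate.** For $x\in[0,1]$ we construct a linear combination $\mathsf L_x$ of averages over $\underline\zeta+1$ grid intervals with three properties:

- the intervals lie within $O(h)$ of $x$;
- the coefficients have $\ell_1$ norm at most $1+\eta$;
- $\mathsf L_xv=v(x)$ for every polynomial $v$ of degree at most $\underline\zeta$.

By reflection assume $x\le1/2$. Let $I_0$ be the grid interval containing $x$. For an integer $R$, put $I_j=I_0+jRh$ for $0\le j\le\underline\zeta$. The average of $((y-x)/(Rh))^k$ over $y\in I_j$ is $j^k+O(1/R)$, uniformly in $x$ and $h$, with $0^0=1$.

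The reproduction equations are therefore an $O(1/R)$ perturbation of the Vandermonde system
$$\sum_j\alpha_jj^k=1_{\{k=0\}},\qquad0\le k\le\underline\zeta.$$
This system is invertible, with solution $(1,0,\dots,0)$. A large fixed $R$ gives the required coefficients. For small $h$, all the intervals lie in $[0,1]$.

**Combining coordinates.** Give $\mathcal P_{\mathfrak S}$ the norm $\max_{|z|\le D}|q(z)|$. The functional $q\mapsto q(\mathbf 1)$ has norm $\Lambda_D$. By the Hahn–Banach theorem, there are numbers $c_I$ such that
$$q(\mathbf 1)=\sum_{|I|\le D}c_Iq(\mathbf 1_I)\quad\text{for all }q\in\mathcal P_{\mathfrak S},\qquad\sum_I|c_I|=\Lambda_D.\tag{6}$$

Let $\mathsf L_{x,I}$ apply $\mathsf L_{x_i}$ in each coordinate $i\in I$, and integrate over $[0,1]$ in the others. Expand $\sum_{|I|\le D}c_I\mathsf L_{x,I}$ into box averages, and call the coefficients $b_Z(x)$. Their $\ell_1$ norm is at most $\Lambda'$.

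Let $g=\sum_Sg_S\in\mathcal G_{\mathfrak S}$. Both one-dimensional operations preserve constants, so $\mathsf L_{x,I}g_S$ depends on $I$ only through $I\cap S$. Hence $\mathbf 1_I\mapsto\mathsf L_{x,I}g$ belongs to $\mathcal P_{\mathfrak S}$. By (6),
$$\sum_Zb_Z(x)\operatorname{avg}_Zg=\mathsf L_{x,[d]}g=g(x)+O(h^\zeta).$$
The last step holds because $\mathsf L_{x,[d]}$ has bounded norm, is supported within $O(h)$ of $x$, and reproduces the Taylor polynomial of $g$ at $x$.

At $s_0$, give coefficient one to the box $\{s_0\}$. This respects the bound because $\Lambda'\ge1$. ∎

### B.2 Proof of Lemma 5.2

Each pair $(Z,a)$ has probability at least $h^D/(2A\kappa)$, and $nh^D/\log n\to\infty$. By Chernoff's bound, with probability $1-O(1/n)$ every pair contains $N\gtrsim nh^D$ tuples.

Fix a pair and condition on which tuples it contains. For a bounded $g$, the weights in (2) satisfy
$$\sum_iw_ig(s_i)-\operatorname{avg}_Zg=\frac{\sum_i\big(g(s_i)-\operatorname{avg}_Zg\big)/\mu(s_i,a)}{\sum_i1/\mu(s_i,a)}.\tag{7}$$
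The numerator is a sum of $N$ independent, bounded, centered variables. The denominator is at least $N/\kappa$. For $g=Q^*(\cdot,a)$, Hoeffding's inequality bounds (7) by $O(\sqrt{\log n/N})$ with probability $1-O(n^{-2})$.

Next condition on all the $(s_i,a_i)$. The variables $r_i+\gamma V^*(s_i')-Q^*(s_i,a_i)$ are independent, bounded and centered. Since $w_i\le\kappa^2/N$, their weighted sum obeys the same bound. A union bound over the $O(n)$ pairs proves the first claim.

If $\mu$ is unknown, use equal weights at $s_0$. On every other box, choose probability weights with $w_i\le\kappa^2/N$ that minimize
$$\sup_{g\in\mathcal G_{\mathfrak S}}\Big|\sum_iw_ig(s_i)-\operatorname{avg}_Zg\Big|.$$
The previous weights are feasible for this problem. The class has uniform-norm entropy $O(\delta^{-t/\zeta})$, and $t/\zeta<2$, so Dudley's entropy integral is finite. Dudley's bound and the bounded differences inequality show that the numerator of (7) is $O(\sqrt{N\log n})$ uniformly in $g$, with probability $1-O(n^{-2})$. The minimum is therefore $O(\sqrt{\log n/N})$.

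The new weights depend only on the $(s_i,a_i)$, so the conditional bound for the noise still applies. ∎

### B.3 Proof of Lemma 5.3

First suppose $\theta<\gamma$, and put $\eta=1/m\le1/8$.

**Step 1: Two value functions.** On the cube define
$$Q^\pm(x,1)=\psi(x)\pm\frac{g_1(x)+\sigma}2,\qquad Q^\pm(x,a)=\pm\frac{g_2(x)+\sigma}2\quad(a\ge2).$$
Let $V^\pm=\max_aQ^\pm$ and $u=V^+-V^-$. The parameter $\sigma$ adds the constant $\sigma$ to $u$. We can therefore choose $\sigma\in\{-\eta\varepsilon,\eta\varepsilon\}$ so that $|\int u\,dx|\ge\eta\varepsilon$.

We have $|Q^\pm|\le1/8$ and $|u|\le(1+\eta)\varepsilon$. At the two marked points $|\psi|\ge4\varepsilon$. So for both signs, action $1$ is optimal at $x^{(1)}$ and action $2$ is optimal at $x^{(2)}$. Hence
$$u(x^{(1)})=\varepsilon+\sigma,\qquad u(x^{(2)})=-\varepsilon+\sigma.\tag{8}$$

**Step 2: Two kernels that nearly agree.** All rewards on the cube take values $\pm1$, so we specify only their means. Fix $(x,a)$ and put
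$$y=Q^+(x,a)-Q^-(x,a)-2\eta\gamma u(x).$$
Clip $y/((1-2\eta)\gamma)$ to the interval $[-(1-\eta)\varepsilon,(1-\eta)\varepsilon]$. By (8), there is a law $\omega$ on $\{x^{(1)},x^{(2)}\}$ under which the mean $\omega u$ of $u$ equals this clipped value.

For each sign define two kernels.

- $P^\pm_{\rm stay}$ remains at $x$, with mean reward $Q^\pm(x,a)-\gamma V^\pm(x)$.
- $P^\pm_{\rm jump}$ draws the next state from $\omega$ and, independently, a reward with mean $\bar r^\pm$.

The numbers $\bar r^\pm$ are defined by
$$\eta\big(Q^++Q^-\pm\gamma u\big)+(1-2\eta)\big(\bar r^\pm+\gamma\,\omega V^\pm\big)=Q^\pm,\tag{9}$$
where $Q^\pm$ is evaluated at $(x,a)$ and $u$ at $x$. The bounds $|Q^\pm|\le1/8$ and $\eta\le1/8$ give $|\bar r^\pm|\le1/2$.

Equation (9) says that the mixture
$$\bar P^\pm=\eta P^+_{\rm stay}+\eta P^-_{\rm stay}+(1-2\eta)P^\pm_{\rm jump}$$
satisfies $\mathbb E[r+\gamma V^\pm(s')]=Q^\pm(x,a)$. The kernel $P^\pm_{\rm stay}$ satisfies the same equation.

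Subtracting the two versions of (9) gives
$$(1-2\eta)(\bar r^+-\bar r^-)=y-(1-2\eta)\gamma\,\omega u.$$
The right side has absolute value at most $|y|\le(1+\eta)(1+2\eta)\varepsilon$. Thus $|\bar r^+-\bar r^-|\le2\varepsilon$ everywhere.

Let $j=\min\{a,2\}$. If $|g_j(x)|\le\theta\varepsilon$, then
$$|y|\le(\theta+4\eta)\varepsilon\le(\gamma-3\eta)\varepsilon\le(1-2\eta)(1-\eta)\gamma\varepsilon.$$
In this case no clipping occurs, so $\bar r^+=\bar r^-$ and $\bar P^+=\bar P^-$ at $(x,a)$.

For $\pm1$ variables with means $\bar r^+$ and $\bar r^-$, the KL divergence is at most
$$\frac{(\bar r^+-\bar r^-)^2}{1-(\bar r^-)^2}\le\frac{16\varepsilon^2}3.$$
By convexity the same bound holds for $\bar P^+$ and $\bar P^-$. These kernels differ on a set of $\mu$-probability at most $1/(12n\varepsilon^2)$. Therefore
$$n\int_{[0,1]^d\times\mathcal A}\mathrm{KL}(\bar P^+\|\bar P^-)\,d\mu\le\frac49.\tag{10}$$

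**Step 3: Hiding the reachable states.** This step follows the planting idea of Foster et al. (2022). Divide the cube into $N$ slabs of equal volume, and each slab into $m$ equal parts. Choose one part from each slab, uniformly and independently. Let $U$ be their union.

For each sign and each $U$, define an MDP as follows.

- States in $U$ use $P^\pm_{\rm stay}$.
- Other states of the cube use the probability kernel $(\bar P^\pm-\eta P^\pm_{\rm stay})/(1-\eta)$.
- At $s_0$, action $1$ has reward $-\frac\gamma2\int(V^++V^-)\,dx$ and leads to a uniform point of $U$. Other actions have reward zero and remain at $s_0$.

Both kernels on the cube satisfy the Bellman equation for $Q^\pm$, and neither leaves the cube. Thus $Q^*=Q^\pm$ there, and $Q^*\in\mathcal F$.

Under any policy, the state either is $s_0$ or stays at a point drawn uniformly from $U$. Since $\operatorname{vol}(U)=1/m$, we have $\mathcal C(\Pi;\mu)\le2A\kappa m$.

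Each tuple depends on the choice made in at most one slab. This is the slab containing $s_i$ or, when $(s_i,a_i)=(s_0,1)$, the slab containing $s_i'$. The identity of that slab is independent of $U$, and each slab has probability at most $\kappa/N$. With probability at least $1-\kappa n^2/N$, no slab is used twice. On that event the choices consulted are independent and uniform.

Consequently, after averaging over $U$, the data are within total variation $\kappa n^2/N$ of independent tuples generated as follows: the cube uses $\bar P^\pm$, and $(s_0,1)$ leads to a uniform point of the cube. By (10) and Pinsker's inequality, these two product laws are within total variation $1/2$ of each other.

**Step 4: Regret.** The average of $V^\pm$ over $U$ has mean $\int V^\pm dx$ and variance at most $1/N$. As $N\to\infty$, the value $Q^*(s_0,1)$ therefore tends in $L^1$ to $\pm\frac\gamma2\int u\,dx$. Put $\tau=\frac\gamma2|\int u\,dx|\ge\gamma\eta\varepsilon/2$.

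The other actions at $s_0$ have value $\gamma\max\{0,Q^*(s_0,1)\}$. In the limit, under one sign every action other than $1$ has gap $(1-\gamma)\tau$. Under the other sign, action $1$ has gap $\tau$.

By Step 3, any learner takes a wrong first action with average probability at least $1/4-o(1)$. The first term of (1), with $N\to\infty$, gives worst-case regret at least
$$(1-\gamma)\tau/4\ge\gamma(1-\gamma)\varepsilon/(8m).$$

**Without concentrability.** For any $\theta\le\gamma$, repeat Steps 1 and 2 with $\eta=\sigma=0$, and use $P^\pm_{\rm jump}$ on the whole cube. Let action $1$ at $s_0$ lead to $x^{(1)}$ with reward $-\frac\gamma2(V^++V^-)(x^{(1)})$. Then $Q^*(s_0,1)=\pm\gamma\varepsilon/2$, and (10) still holds. Step 4 gives the bound $\gamma(1-\gamma)\varepsilon/8$. ∎

### B.4 Proof of Proposition 4.1

**(a)** Let $k\ge t$ and $j=\lfloor k/t\rfloor$. The function
$$-1+\frac2j\,\#\{\text{blocks filled with ones}\}$$
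is feasible, so $\Lambda_k\ge2b/j-1$.

Conversely, average a feasible $q$ over the indicators of unions of $i$ blocks. The result is affine in $i$ and lies in $[-1,1]$ at $i=0$ and $i=j$. Its value at $i=b$ is $q(\mathbf 1)$, which is therefore at most $2b/j-1$.

Thus $\Lambda_k=2b/j-1$, and $\gamma\Lambda_k<1$ exactly when $j>2\gamma b/(1+\gamma)$.

**(b)** Averaging $q$ over $|z|=i$ gives a polynomial $v(i)$ of degree at most $t$. Conversely, $v(|z|)\in\mathcal P_{\mathfrak S}$ for every such $v$. Hence
$$\Lambda_k=\sup\{v(d):\deg v\le t,\ |v(i)|\le1\text{ for }i=0,\dots,k\}.$$
Rescaling the Chebyshev polynomial $T_t$ to $[0,k]$ shows that $\Lambda_k\ge T_t(2d/k-1)$. Combining this with $\gamma\Lambda_D<1$ and $T_t(\cosh y)=\cosh(ty)$ gives the stated inequality.

For the limit, let $v$ be feasible and put $H=\max_{[0,k]}|v|$. Markov's inequality gives $|v'|\le2t^2H/k$ on $[0,k]$, so $H\le1+t^2H/k$. For $k>t^2$, the extremal growth property of $T_t$ then yields
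$$\Lambda_k\le\frac{T_t(2d/k-1)}{1-t^2/k}.$$
Taking $k$ proportional to $d$ proves convergence.

Finally, $D=d$ means $\gamma\Lambda_{d-1}\ge1$. Equivalently, some $q$ of degree at most $t$ has $q(\mathbf 1)=1$ and $|q|\le\gamma$ elsewhere. Then $q/(1+\gamma)$ approximates AND with error at most $\gamma/(1+\gamma)$. Conversely, dividing such an approximation by its value at $\mathbf 1$ produces a suitable $q$. ∎

## C Proofs for Section 4.4

### C.1 Proof of Lemma 5.4

For each nonempty $E$ and each $a$, consider three statements.

1. $Q^*$ satisfies the constraint (3) for $(E,a)$.
2. $n\lambda(E)\le A\kappa\big(2N(E,a)+8K(E)\big)$.
3. $\#\{i:s_i'\in E\}\le2\kappa n\lambda(E)+K(E)$.

The first fails with probability at most $2e^{-K(E)}$, by Hoeffding's inequality conditional on the $(s_i,a_i)$. The other two each fail with probability at most $e^{-K(E)}$, by Chernoff's bounds and Assumptions 4.2 and 4.3. All three are trivial for $E=\emptyset$. They therefore hold simultaneously with probability at least $1-4A/n$. We work on this event.

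Put $\varrho=(1-4\xi)/\gamma$. Take $E$ as in (4), and write $N=N(E,a)$. Subtracting the constraints (3) for $\widehat f$ and $Q^*$ gives
$$(1-\xi)\ell N\le\gamma\sum_{i:\,s_i\in E,\ a_i=a}M(s_i')+6\sqrt{Nk(\ell)}.$$
We have $\gamma M\le(1-4\xi)\ell+(M-\varrho\ell)_+$ and $6\sqrt{Nk}\le\xi\ell N+9k/(\xi\ell)$. Hence
$$2\xi\ell N\le\sum_{i=1}^n\big(M(s_i')-\varrho\ell\big)_++\frac{9k(\ell)}{\xi\ell}.$$

Apply statement 2 and sum over actions and signs. For $\ell\in[\ell_0,2]$,
$$\lambda(M>\ell)\le\frac{C_1}{n\ell}\sum_{i=1}^n\big(M(s_i')-\varrho\ell\big)_++\frac{C_1k(\ell)}{n\ell^2},\tag{11}$$
where $C_1$ is an absolute constant times $A^2\kappa/\xi^2$. Similarly, statement 3 and (4) give
$$\frac1n\#\{i:M(s_i')>\ell\}\le4A\kappa\,\lambda\big(M>(1-\xi)\ell\big)+\frac{2Ak(\ell)}n.\tag{12}$$

Write
$$X=\|M\|_p^p,\qquad Y=\frac1n\sum_iM(s_i')^p,\qquad I=\frac1n\int_{\ell_0}^2\ell^{p-3}k(\ell)\,d\ell.$$
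Multiply (11) and (12) by $p\ell^{p-1}$ and integrate. We use $M\le2$ and the identity
$$\int_0^\infty p\ell^{p-2}(y-\varrho\ell)_+\,d\ell=\frac{y^p\varrho^{1-p}}{p-1}.$$
For $p\ge2$ this gives
$$X\le\ell_0^p+C_1\varrho^{1-p}Y+pC_1I,\qquad Y\le\ell_0^p+4A\kappa(1-\xi)^{-p}X+8ApI.$$

Now $\varrho(1-\xi)\ge(1-5\xi)/(1-8\xi)\ge e^{3\xi}$. If the absolute constant in $p_0$ is large enough, then for every $p\ge p_0$,
$$4A\kappa C_1\varrho^{1-p}(1-\xi)^{-p}\le\frac12.$$
Substituting the bound for $Y$ and rearranging gives $X\lesssim\ell_0^p+I$.

It remains to bound the regret. Let $P_a$ be the state transition kernel of action $a$. By Assumption 4.2, the law of $s_i'$ dominates $(A\kappa)^{-1}\sum_a\lambda P_a$. Assumption 4.3 then gives $\sum_a\lambda P_a\le A\kappa^2\lambda$. Under any policy, the state at time $j$ thus has density at most $2(A\kappa^2)^j$. By (1) and Jensen's inequality,
$$\operatorname{Reg}(\widehat\pi)\le2\sum_{j\ge0}\gamma^j\big(2(A\kappa^2)^j\big)^{1/p}\|M\|_p.$$
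The series converges for $p\ge p_0$. ∎

### C.2 Proof of Theorem 4.3

Both parts use the following observation. Let $g=\pm\Delta(\cdot,a)$. If
$$\|v-g\|_\infty\le\xi\ell/4\quad\text{and}\quad|y-(1-\xi/2)\ell|\le\xi\ell/4,\tag{13}$$
then $E=\{v>y\}$ satisfies the inclusions in (4).

**Part (a): the coded family.** Let $h\asymp(\log n/n)^{1/(2\zeta+t)}$ with $1/h$ an integer. Put $\varepsilon=h^\zeta$ and $p=p_0$.

For every subset $T$ of a scope, divide $[0,1]^T$ into cells of side $h$. A *piece* is a polynomial in $x_T$ of degree at most $\underline\zeta$, multiplied by the indicator that $x_T$ lies in one cell. Its coefficients, in the expansion about a corner of the cell, are multiples of $1/n$ bounded by a large constant. We count $\{s_0\}$ as one more cell, carrying constant pieces.

Let $\mathcal E$ contain $\emptyset$ and all sets $\{v>y\}$, where $v$ is a sum of $m\ge1$ pieces on distinct cells and $y\in(0,3]$ is a multiple of $1/n$. For some constant $C_2$, there are at most $n^{C_2m}$ descriptions with $m$ pieces. For nonempty $E$, set $K(E)=(C_2+2)m\log n$, using the least possible $m$. This is a coded family.

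**Part (a): few pieces are needed.** On the cube, take the analysis-of-variance decomposition under Lebesgue measure:
$$g=\sum_Tg_T(x_T),\qquad g_T=\sum_{I\subseteq T}(-1)^{|T\setminus I|}\,\mathbb E[g\mid x_I].$$
Only subsets of scopes occur. Each $g_T$ has bounded Hölder norm. Conditional expectation contracts $L^p$, so $\|g_T\|_p\lesssim\|M\|_p$.

On each cell, round the Taylor polynomial of $g_T$ to obtain a piece within $O(\varepsilon)$ of $g_T$. At $s_0$, round $g(s_0)$. Call a piece *active at level $\ell$* if its uniform norm exceeds $2^{-d}\xi\ell/8$. Let $v$ be the sum of the active pieces.

If $\ell\ge L\varepsilon$ for a large constant $L$, then $v$ satisfies (13), and a suitable $y$ is available. If no piece is active, the resulting set is empty and has length zero.

Polynomials of bounded degree satisfy $\sup_Z|\cdot|\lesssim\operatorname{avg}_Z|\cdot|$, uniformly over cubes $Z$. For large $L$, every active cell therefore has $\operatorname{avg}_Z|g_T|\gtrsim\ell$. By Jensen's inequality,
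$$\int_Z|g_T|^p\gtrsim h^t\ell^p.$$
If $\{s_0\}$ is active, then $\|M\|_p^p\gtrsim\ell^p$. The number of active pieces is thus $O(h^{-t}\|M\|_p^p\,\ell^{-p})$.

Since $h^{-t}\log n\asymp n\varepsilon^2$, condition (4) holds with
$$\ell_0=L\varepsilon,\qquad k(\ell)=C_3\,n\varepsilon^2\|M\|_p^p\,\ell^{-p},$$
where $C_3$ does not depend on $L$. Lemma 5.4 gives
$$\|M\|_p^p\le C_4(L\varepsilon)^p+C_4L^{-2}\|M\|_p^p,$$
with $C_4$ independent of $L$. Taking $L^2\ge2C_4$ yields $\|M\|_p\lesssim\varepsilon$, and hence the regret bound. The failure event contributes $O(1/n)$.

**Part (a): optimality.** We use the usual Assouad construction. Take $\mu$ uniform, and let every transition draw its next state from $\lambda$. Fix a scope $S$ of size $t$, and divide $[0,1]^S$ into cells of side $h\asymp n^{-1/(2\zeta+t)}$.

Let $\varphi_Z$ be rescaled copies of a smooth bump with values in $[0,1]$, supported in $Z$ and equal to one on its central subcube. Rewards take values $\pm1$. On the cube, action $1$ has mean reward
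$$ch^\zeta\sum_Z\tau_Z\varphi_Z(x_S)$$
for unknown signs $\tau_Z$. All other mean rewards are zero. Then $Q^*$ is the mean reward plus a constant of size $O(h^\zeta)$, so $Q^*\in\mathcal F$ for small $c$.

Changing one sign changes the data law by KL divergence $O(c^2nh^{2\zeta+t})$, which is at most $1/2$ for small $c$. Under uniform random signs, any learner therefore chooses a suboptimal action with probability at least $1/4$ at each point of a central subcube. The term $j=1$ of (1) gives regret $\gtrsim h^\zeta$. The same argument applies to a single stationary trajectory, since its states are independent.

**Part (b).** For $0\le j\le\lceil\log_2(8n/\xi)\rceil$, take a $2^{-j}$-net of the functions $(f-f')(\cdot,a)$ with $f,f'\in\mathcal F$ and $a\in\mathcal A$. The logarithm of its size is $O(2^{j\alpha})$.

Let $\mathcal E$ contain $\emptyset$ and the sets $\{v>y\}$, where $v$ is in the $j$th net and $y\in(0,3]$ is a multiple of $2^{-j}$. Lengths of order $2^{j\alpha}+\log n$ make this a coded family.

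Given $\ell\in[1/n,2]$, choose $j$ with $\xi\ell/8<2^{-j}\le\xi\ell/4$. By (13), condition (4) holds with $\ell_0=1/n$ and $k(\ell)\lesssim\ell^{-\alpha}+\log n$. For $p=\max\{p_0,2+\alpha\}$, Lemma 5.4 gives
$$\|M\|_p^p\lesssim n^{-p}+\frac1n\int_{1/n}^2\ell^{p-3}\big(\ell^{-\alpha}+\log n\big)\,d\ell\lesssim\frac{\log n}n.$$
The regret bound follows from the second conclusion of that lemma. ∎
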